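# How Fast Is Specialized Bisection? Exact Rates for a Smooth Maintenance Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barros, Dekker, Frenk and van Weeren accelerated bisection for a maintenance ratio by means of a cut derived from the marginal cost. We determine how much such cuts gain. The ratio is assumed to have an interior minimum, a positive affine denominator, and a numerator whose second derivative is positive, continuous, and Lipschitz at the minimizer. On every such instance their method reduces to plain bisection for some starting intervals. For almost every starting interval it converges at a universal rate strictly between $1/3$ and $1/2$. We then recompute the cut whenever the best value improves, which for a constant denominator gives the $\Delta$-Bisection method of Orseau and Hutter. The worst-case rate becomes exactly $1/3$, where $1/2$ was the known bound, and the almost sure rate is $\exp(-4G/\pi)=0.3115\ldots$, with $G$ Catalan's constant. This last statement becomes false if the Lipschitz condition is weakened to a Hölder condition with any exponent below one.

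**Key words:** Fractional programming, single component maintenance, bisection, rate of convergence, renormalization.

## 1. Introduction

Barros, Dekker, Frenk and van Weeren [1] minimize the cost/time ratio of a preventive maintenance model by a specialized bisection method. When a midpoint is worse than the best point found so far, a convexity inequality lets them discard more than half of the interval of uncertainty. They do not quantify the gain. Orseau and Hutter [7] later proposed a closely related method for convex functions, called $\Delta$-Bisection. They prove that each step at least halves the interval, and they observe much faster convergence in experiments. This leaves a natural question: at what rate do these methods really converge?

We answer it for smooth ratios with an affine denominator, made precise by conditions (A1)–(A3) below. Section 2 describes the two methods. In Section 3 we rescale them to interval maps and show that their worst-case rates are $1/2$ and $1/3$. In Section 4 we prove that each method has a single rate, the same for all instances, from almost every starting interval. For the second method this rate is $\exp(-4G/\pi)$. Section 5 shows that this fails under slightly weaker smoothness, and Section 6 compares the methods.

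We end this introduction with some related work. Convexity is also used to shorten the interval of uncertainty in [2]. The factor $1/2$ of [1, 7] needs no smoothness, but we know of no better bound for either method, even on a quadratic. Interpolation methods converge superlinearly on smooth problems [5], so we do not claim that bisection with cuts is optimal there.

The idea of rescaling a search algorithm and reading off its rate from an invariant measure is due to Pronzato, Wynn and Zhigljavsky [8]. We also use a standard inequality of Lasota–Yorke type [6] and the test functions of Donsker and Varadhan [4]. The main difficulty here is that the rescaled maps describe a nonquadratic instance only approximately. They are chaotic and have a critical point, so even exponentially small errors can change the typical behaviour.

## 2. Bisection with Cuts

We minimize $g=N/D$ on an open interval $I$ under the following conditions.

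- **(A1)** $D$ is affine and positive on $I$. After a reflection we may assume $D'\ge0$.
- **(A2)** $N\in C^2(I)$, $N''>0$, and $g$ attains its minimum $\lambda_\star$ at some $x_\star\in I$.
- **(A3)** $N''(x)=N''(x_\star)+O(|x-x_\star|)$ as $x\to x_\star$.

In the minimal repair and inspection models of [1] we have $D(x)=x$ and $N(x)=c+\int_0^xm(z)\,dz$. If an interior optimum exists, it then suffices that $m'$ is positive and locally Lipschitz on $I$. The case $D\equiv1$ is convex minimization. The general model of [1] acquires an affine denominator when $D(x)$ is taken as the variable. We do not analyse the weakened cut that [1] uses in the age variable when $D$ is not affine.

Since $(N'D-ND')'=N''D>0$, the derivative $g'(x)$ has the sign of $x-x_\star$. For $x\ne x_\star$ and $\lambda_\star\le\lambda\le g(x)$ define the *cut*
$$K(x,\lambda)=x-\frac{N(x)-\lambda D(x)}{M},\qquad M=N'(x)-\lambda D'.$$
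This is a Newton step for the strictly convex function $N-\lambda D$, which is nonpositive at $x_\star$ and nonnegative at $x$. Hence $M$ has the sign of $x-x_\star$, the point $K$ lies between $x_\star$ and $x$, $K\neq x_\star$, and $g(K)\ge\lambda$. Differentiation gives
$$K_x=\frac{(N(x)-\lambda D(x))N''(x)}{M^2},\qquad K_\lambda=\frac{D(x)^2g'(x)}{M^2}.\tag{1}$$

A *state* is a pair $z=(x,y)$ with $x_\star$ strictly between $x$ and $y$ and with $g(x)\ge g(y)$. The endpoints of a starting interval around $x_\star$ form a state. "Almost every" refers to Lebesgue measure on pairs of endpoints.

ALGORITHM 1 (Specialized Bisection).

**Step 1.** The interval of uncertainty has endpoints $x$ and $y$. Let $d$ be its midpoint, and stop if $g'(d)=0$.

**Step 2.** If $d$ and $y$ are on the same side of $x_\star$, the new state is $(x,d)$. Otherwise it is $(y,d)$ if $g(d)<g(y)$, and $(K(d,g(y)),y)$ if $g(d)\ge g(y)$. Return to Step 1.

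For $D(x)=x$ we have $K(d,\lambda)=d\,(g(d)-m(d))/(\lambda-m(d))$, so this is the method of [1, Section 3.2]. The only difference is that [1] ignores the values at the two initial endpoints. That version makes finitely many plain halvings, until its latest midpoint is the better endpoint, and then coincides with Algorithm 1. This does not affect the results below.

Algorithm 1 never deepens an old cut when the best value drops. The next algorithm does so, without further evaluations.

ALGORITHM 2 (Bisection with Updated Cuts).

**Step 1.** The interval of uncertainty has endpoints $K(x,g(y))$ and $y$. Let $d$ be its midpoint, and stop if $g'(d)=0$.

**Step 2.** If $d$ and $y$ are on the same side of $x_\star$, the new state is $(x,d)$. Otherwise it is $(y,d)$ if $g(d)<g(y)$, and $(d,y)$ if $g(d)\ge g(y)$. Return to Step 1.

For $D\equiv1$ this is $\Delta$-Bisection [7]. For either algorithm, let $F$ denote one step, let $z_k=(x_k,y_k)$ be the state after $k$ steps, and let $L_k$ be the length of its interval of uncertainty. The *rate* of an infinite run is $\lim L_k^{1/k}$, if this limit exists.

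LEMMA 1. *For both algorithms $L_{k+1}\le L_k/2$. In an infinite run $x_k,y_k\to x_\star$, uniformly over starting intervals of bounded length.*

*Proof.* By (1), lowering $\lambda$ moves $K(x,\lambda)$ towards $x_\star$. So each new interval lies in one half of the old one, and it contains $x_\star$. It remains to treat $x_k$ in Algorithm 2. We have $|K(x_k,\lambda_\star)-x_\star|\le L_k$, and by (1) the positive function $|K(x,\lambda_\star)-x_\star|$ increases as $x$ moves away from $x_\star$. ∎

In Algorithm 2 the midpoint satisfies $2d_x=K_x$ and $2d_y=B$, where
$$B(x,y)=1+K_\lambda(x,g(y))\,g'(y).$$
With $\lambda=g(y)$ we obtain
$$B_x=\frac{g'(y)N''(x)\,[\,2D'(N(x)-\lambda D(x))-D(x)M\,]}{M^3},\qquad B_y=K_\lambda\Big(g''(y)+\frac{2D'g'(y)^2}{M}\Big).\tag{2}$$

LEMMA 2. *For both algorithms the preimage under $F$ of a null set is null, and almost every run is infinite.*

*Proof.* Each of the three pieces of $F$ is the restriction of a $C^1$ map. For the first claim it suffices to show that their Jacobian determinants are nonzero almost everywhere. This follows from (1), except for the piece $(x,d)$ of Algorithm 2, whose determinant is $B/2$.

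If $x<x_\star$, then $M<0$, and (2) gives $B_x\ne0$. If $x>x_\star$, then $M>0$ and $g''(y)=(N''(y)-2D'g'(y))/D(y)>0$, so $B_y\ne0$. Hence $\{B=0\}$ is null.

Finally, $d$ is strictly increasing in $x$ for fixed $y$. So $\{d=x_\star\}$ is null, and so are its iterated preimages. ∎

## 3. Renormalization and the Worst Case

Subtracting $\lambda_\star D$ from $N$, multiplying $N$ and $D$ by positive constants, and translating the variable do not change the algorithms. We therefore assume $x_\star=\lambda_\star=0$, $D(0)=1$ and $N''(0)=2$. By (A3),
$$g(x)=x^2+O(|x|^3),\qquad g'(x)=2x+O(x^2),\qquad g''(x)=2+O(|x|).$$
Thus $\xi(x)=\operatorname{sgn}(x)\sqrt{g(x)}$ is a $C^1$ coordinate with $\xi'(x)=1+O(|x|)$. We describe a state by
$$\sigma=\operatorname{sgn}x,\qquad u=\sqrt{g(x)},\qquad v=\sqrt{g(y)},$$
and we call
$$s=u+v\quad\text{and}\quad w=\frac{u-v}{u+v}$$
its *size* and its *shape*. Coordinates of the next state carry a superscript $+$.

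Let $\Omega$ be the set of states with $s<s_0$, where $s_0$ is small. By Lemma 1 every infinite run enters $\Omega$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

Put $\Gamma(u,v)=|\xi(K(x,g(y)))|$, suppressing $\sigma$. Then $\Gamma(v,v)=v$. From (1), followed by integration in $u$, we get
$$\Gamma_u=\frac{u^2-v^2}{2u^2}(1+O(u)),\qquad \Gamma-v=\frac{(u-v)^2}{2u}(1+O(u)).\tag{3}$$
In particular $L_k\asymp s_k$ in $\Omega$.

Let $e=\sigma\xi(d)$ be the signed position of the midpoint. For Algorithm 1,
$$e=\frac{u-v}2+O(u^2),\qquad e_u=\tfrac12+O(u),\qquad e_v=-\tfrac12+O(u).\tag{4}$$
For Algorithm 2, formulas (1)–(3) give
$$e=\frac{(u-v)^2}{4u}+O(u^2),\qquad e_u=\frac{u^2-v^2}{4u^2}(1+O(u)),\qquad e_v=-\frac B2(1+O(u)),\tag{5}$$
$$B=1-\frac vu+O(u),\qquad B_v=-\frac{1+O(u)}u.\tag{6}$$

There are three types of step.

- *Type 0*, if $e<0$. The new state is $(\sigma,u,-e)$.
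- *Type 1*, if $0<e<v$. The new state is $(-\sigma,v,e)$.
- *Type 2*, if $e\ge v$. The new state is $(\sigma,\Gamma(e,v),v)$ in Algorithm 1 and $(\sigma,e,v)$ in Algorithm 2.

LEMMA 3. *Uniformly on $\Omega$ we have $w^+=T(w)+O(\sqrt s)$ and $s^+/s=\theta(w)+O(\sqrt s)$. For Algorithm 1,*
$$T(w)=\begin{cases}1-2w,&w\le\frac12,\\(2w-1)^2,&w\ge\frac12,\end{cases}\qquad\theta(w)=\frac1{\max\{2,4w\}},$$
*and for Algorithm 2,*
$$T(w)=|2w^2-1|,\qquad\theta(w)=\frac1{2+2w}.$$

*Proof.* First omit the error terms in (3)–(5), and recall that $v=s(1-w)/2$.

In Algorithm 1 we have $e=sw/2$. A step of type 1 gives $s^+=s/2$ and $w^+=1-2w$. A step of type 2 gives $s^+=(e+v)^2/(2e)=s/(4w)$ and $w^+=(e-v)^2/(e+v)^2=(2w-1)^2$.

In Algorithm 2 we have $e=sw^2/(2+2w)$. Hence $s^+=e+v=s/(2+2w)$ and $w^+=|e-v|/(e+v)=|2w^2-1|$.

Across types 1 and 2, these expressions for $u^+$ and $v^+$ are $1$-Lipschitz in $e$. So restoring the error terms changes them by $O(s^2)$. Type 0 forces $e=O(s^2)$ and $w=O(\sqrt s)$. In that case $w^+=1-O(s)$ and $s^+/s=\frac12+O(\sqrt s)$, which agrees with $T(0)=1$ and $\theta(0)=\frac12$. ∎

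Since $\frac14\le\theta\le\frac12$, we may choose $s_0$ so that
$$\tfrac15\le s^+/s\le\tfrac35\quad\text{on }\Omega.\tag{7}$$
The errors in Lemma 3 are therefore summable along every run.

A single step of Algorithm 2 may gain only a factor 2. The next inequality shows that other steps make up for this.

LEMMA 4. *Let $\psi(w)=\max\{\frac23,(1-w^2)^{1/6}\}$. For Algorithm 2 we have $\theta(w)\psi(T(w))\le\frac13\psi(w)$ on $[0,1]$.*

*Proof.* We have $1-T(w)^2=4w^2(1-w^2)$. The inequality of arithmetic and geometric means for $1,1,2w$ gives
$$3(1-T(w)^2)^{1/6}=3(2w)^{1/3}(1-w^2)^{1/6}\le(2+2w)\psi(w).$$
It remains to check that $(1+w)\psi(w)\ge1$. For $w\ge\frac12$ this follows from $\psi\ge\frac23$. For $w\le\frac12$ it follows from $(1+w)(1-w^2)\ge1$. ∎

THEOREM 5. *Assume (A1)–(A3).*

*(a) Every infinite run of either algorithm satisfies $\inf_k4^kL_k>0$.*

*(b) For every instance there are starting intervals on which Algorithm 1 coincides with plain bisection, so that $L_k=2^{-k}L_0$.*

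*(c) Every run of Algorithm 2 satisfies $L_k\le C3^{-k}$ and $g(y_k)-\lambda_\star\le C9^{-k}$. The constant $C$ depends only on the instance and on a bound for the length of the starting interval.*

*(d) For every instance there are runs of Algorithm 2 with $L_k\asymp3^{-k}$.*

*Proof.* Part (a) follows from $\theta\ge\frac14$ and the summability of the errors.

For (b), take the state $(2r,-r)$ with $|r|$ small. Its midpoint is $r/2$, and $g(r/2)<g(-r)$. So the next state is $(-r,r/2)$, which has the same form.

For (c), note that $\psi$ is Lipschitz and lies between $\frac23$ and $1$. Lemmas 3 and 4 give
$$s^+\psi(w^+)\le\tfrac13s\,\psi(w)\,(1+O(\sqrt s)).$$
With (7) and Lemma 1 this yields $s_k\le C3^{-k}$, and $g(y_k)\le s_k^2$.

For (d), let $W=[0.45,0.55]$. Small states with $w\in W$ make steps of type 1, on which $F$ is continuous. Moreover $T(0.45)>0.59$ and $T(0.55)<0.4$. Fix $\sigma$ and a small initial size. The intermediate value theorem gives nested closed intervals $W_k$ of initial shapes such that $w_k$ maps $W_k$ continuously onto $W$. A point of $\bigcap W_k$ yields a run with all $w_k\in W$.

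Since $T(\frac12)=\frac12$ and $|T'|\ge\frac95$ on $W$, this run satisfies
$$|w_k-\tfrac12|\le\tfrac59|w_{k+1}-\tfrac12|+O(\sqrt{s_k}).$$
Iterating gives $|w_k-\frac12|=O(\sqrt{s_k})$. Hence $s_{k+1}/s_k=\frac13+O(\sqrt{s_k})$, which proves (d). ∎

## 4. The Almost Sure Rate

We replace the shape by an angle $\phi\in[0,\pi/2]$, with $w=\sin^2\phi$ for Algorithm 1 and $w=\sin\phi$ for Algorithm 2. In this coordinate $T$ has two inverse branches. The second is $\tau_2(\phi)=\pi/4+\phi/2$ for both algorithms. The first is
$$\tau_1(\phi)=\arcsin\frac{\cos\phi}{\sqrt2}\quad\text{(Algorithm 1)},\qquad\tau_1(\phi)=\frac\pi4-\frac\phi2\quad\text{(Algorithm 2)}.$$
For Algorithm 1 we have $|\tau_1'(\phi)|=\sin\phi/\sqrt{1+\sin^2\phi}$.

### 4.1. The Transfer Operator

On $C[0,\pi/2]$ define
$$Qf=|\tau_1'|\,f\circ\tau_1+|\tau_2'|\,f\circ\tau_2.$$
This operator is positive and preserves integrals.

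LEMMA 6. *There is a unique continuous $q$ with $Qq=q$ and $\int q\,d\phi=1$, and it is strictly positive. For every continuous $f$, the averages $\frac1n\sum_{k<n}Q^kf$ converge uniformly to $q\int f\,d\phi$. For Algorithm 2, $q=2/\pi$.*

*Proof.* We have $(\tau_1')^2+(\tau_2')^2\le\frac34$, and $\|f\|_\infty\le\varepsilon\|f'\|_\infty+C_\varepsilon\|f\|_1$ for $f\in C^1$. Hence
$$\|(Qf)'\|_\infty\le\tfrac34\|f'\|_\infty+C\|f\|_\infty\le\tfrac78\|f'\|_\infty+C'\|f\|_1.$$
So the functions $Q^kf$ are bounded in $C^1$. Their averages are relatively compact in the uniform norm, and every limit point is fixed by $Q$ and has the same integral as $f$. Taking $f=2/\pi$ gives a fixed $q\ge0$.

Suppose a nonnegative continuous fixed function vanishes at $\phi$. Then it vanishes at $\tau_2(\phi)$, and also at $\tau_1(\phi)$ if $\phi>0$. Since $\tau_1(\pi/2)=0$ and $\tau_2(0)=\pi/4$, it has an interior zero. All images of this zero under compositions of the $\tau_i$ are again interior zeros. They are dense, because the $\tau_i$ are contractions whose images cover the interval. So the function vanishes identically.

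It follows that $q>0$. Applying the same fact to $f-q\min(f/q)$ shows that every continuous fixed $f$ is a multiple of $q$. This proves convergence for $f\in C^1$. It extends to continuous $f$ because $\|Q^k\|\le\max q/\min q$. For Algorithm 2 we have $Q1=1$. ∎

We now compare $Q$ with the actual algorithm. On each of the two components $\sigma=\pm1$ of $\Omega$ take the measure $d\nu=d\phi\,ds/s$. Its density with respect to $du\,dv$ is
$$\frac1{s\sqrt{2v(u-v)}}\quad\text{(Algorithm 1)},\qquad\frac1{s\sqrt{uv}}\quad\text{(Algorithm 2)}.\tag{8}$$
Let $J$ be the Jacobian of $F$ with respect to $\nu$. It is finite and positive outside a null set, which we discard together with its iterated preimages.

The comparison breaks down near a tie $g(x)=g(y)$, that is, for small $\phi$. To measure this, put $\delta=\phi$ for Algorithm 1 and $\delta=\min\{\phi,|B|\}$ for Algorithm 2. Define the *loss* of a state by
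$$\ell=\max\{0,\ln(\sqrt s/\delta)\}.$$
From (4)–(6) we have
$$\phi\le C(\delta+s),\qquad v^+\le|e|\le Cs(\phi^2+s).\tag{9}$$

LEMMA 7. *For both algorithms the following hold if $s_0$ is small.*

*(a) A state has at most four preimages in $\Omega$, of which at most one is of type 1 and at most one is of type 2.*

*(b) Fix $\eta>0$. As $s\to0$, uniformly for $\phi\ge\eta$, the step has a type $i\in\{1,2\}$, and*
$$\phi=\tau_i(\phi^+)+o(1),\qquad1/J=|\tau_i'(\phi^+)|\,(1+o(1)).$$

*(c) On $\Omega$ we have $1/J\le C\exp(\ell)$.*

*Proof.* (a) For types 1 and 2 the image determines $\sigma$, $v$ and $e$, and $e$ is strictly increasing in $u$. For type 0 the image determines $\sigma$, $u$ and $e$. By (4)–(6), $e_v$ has at most one zero for fixed $\sigma$ and $u$, so at most two values of $v$ are possible.

(b) For $\phi\ge\eta$ the leading terms of $e$ and $e_u$ have relative error $o(1)$. This excludes type 0. Type 1 implies $\phi\le\pi/4+o(1)$, and type 2 implies $\phi\ge\pi/4-o(1)$. The first formula now follows from Lemma 3 and uniform continuity.

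For the second we use (3)–(5) and (8). In Algorithm 2, for both types,
$$\frac1J=\frac{s^+}{s\,e_u}\sqrt{\frac eu}\sim\frac{s^+}s\cdot\frac{2u}s\sim\frac12.$$
In Algorithm 1, for type 1,
$$\frac1J=\frac{s^+}{s\,e_u}\sqrt{\frac{e(v-e)}{v(u-v)}}\sim\sqrt{\frac{v-e}{2v}}=\sqrt{\frac{w^+}{1+w^+}}=|\tau_1'(\phi^+)|,$$
and for type 2,
$$\frac1J=\frac{s^+}{s\,e_u\,\Gamma_u(e,v)}\sqrt{\frac{\Gamma(e,v)-v}{u-v}}\sim\frac{s^+}s\cdot\frac{2e}{e+v}\sim\frac12.$$

(c) By (b) we may assume $\phi<0.1$. Then $u\asymp v\asymp s$ and the type is 0 or 1. The ordinary determinant has absolute value $|e_v|$ or $|e_u|$. This is at least a positive constant in Algorithm 1, and at least a positive constant times $\delta$ in Algorithm 2. In both cases (8) and (9) give
$$\frac1J\le\frac{C\sqrt{v^+/s}}{\delta}\le\frac{C'\sqrt{\delta^2+s}}{\delta}\le C''\exp(\ell).\qquad∎$$

### 4.2. Controlling Near Ties

By Lemmas 1 and 2, an almost sure statement about the tail of a run need only be proved for runs starting in $\Omega$. Moreover, $s_0$ may be decreased at will. Write $\ell_k$ for the loss of $z_k$.

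LEMMA 8. *Let $f>0$ be continuous on $[0,\pi/2]$, and let $\omega>0$ be $\nu$-integrable on $\Omega$. Then almost every run satisfies*
$$\limsup_{n\to\infty}\frac1n\Big[\sum_{k<n}\Big(\ln\frac{f(\phi_k)}{Qf(\phi_k)}-\ell_k\Big)+\ln\omega(z_n)\Big]\le0.$$

*Proof.* Fix $\varepsilon>0$. For constants $A$ and $\eta<0.1$, call a state *critical* if $\phi<\eta$, and put
$$H(z)=\frac{f(\phi)}{Qf(\phi^+)}\exp\big(-\ell(z)-A\,\mathbf 1_{\{\phi<\eta\}}\big).$$
We choose $A$, $\eta$ and $s_0$ in this order.

First, by Lemma 7(a) and (c), choose $A$ so that critical preimages contribute at most $\varepsilon$ to $\sum_{Fz=z^+}H(z)/J(z)$ for every $z^+$. This choice does not depend on $\eta$.

Next, suppose $s_0\le\eta^2$. By (9), a critical state is followed by a state with $v/u\le C\eta^2$. The ratio $v/u$ grows by a factor of at most 10 per step, because $v^+\le v$ and $u^+\ge s^+/2\ge u/10$. At a critical state $v/u\ge\frac12$. So we can choose $\eta$ such that critical states are at least $A/\varepsilon$ steps apart.

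Finally, by Lemma 7(a) and (b), decrease $s_0$ so that the other preimages contribute at most $1+\varepsilon$ to the same sum.

Change of variables now gives $\int_\Omega H\cdot(\chi\circ F)\,d\nu\le(1+2\varepsilon)\int_\Omega\chi\,d\nu$ for every measurable $\chi\ge0$. By induction,
$$\int_\Omega\omega(z_n)\prod_{k<n}H(z_k)\,d\nu(z_0)\le(1+2\varepsilon)^n\int_\Omega\omega\,d\nu.$$
By Markov's inequality and the Borel–Cantelli lemma, almost everywhere the integrand is eventually at most $\exp(3\varepsilon n)$. Take logarithms. The terms containing $A$ total at most $\varepsilon n+A$, and shifting the index in $Qf(\phi_{k+1})$ costs $O(1)$. So the upper limit is at most $4\varepsilon$ almost everywhere. Now let $\varepsilon\to0$ along a sequence. ∎

The next lemma is where the Lipschitz condition (A3) is decisive.

LEMMA 9. *In almost every run, $\ell_k=0$ for all but finitely many $k$.*

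*Proof.* Let $\omega=\delta^{-1}(1+|\ln\delta|)^{-2}|\ln s|^{-2}$. This function is $\nu$-integrable. That is clear where $\delta=\phi$ or $\delta\ge\frac14$. On the remaining set $\delta=|B|<\frac14$, and (6) and (8) give $u\asymp v$ and $d\nu\le C\,dB\,du/u$, which settles this case as well.

Take a run that satisfies Lemma 8 for this $\omega$ and $f=q$. Suppose that its loss is positive at infinitely many times $n_1<n_2<\cdots$.

At such a time $\delta<\sqrt s$. By (9), $\phi=O(\sqrt s)$, so $s\le3v$ and $v^+\le Cs^2$. Since $v$ never increases, $s_{n_{j+1}}\le C_1s_{n_j}^2$ for a constant $C_1$. Put
$$\Lambda_j=-\ln(C_1s_{n_j}),\qquad X_j=-\ln\delta_{n_j},\qquad S_j=\sum_{k<n_j}\ell_k.$$
Then $X_j\to\infty$, and $\Lambda_j\asymp n_j$ for large $j$ by (7). We have
$$\Lambda_{j+1}\ge2\Lambda_j,\qquad S_{j+1}=S_j+X_j-\tfrac12\Lambda_j+O(1),\tag{10}$$
and Lemma 8 gives
$$X_j-2\ln(1+X_j)\le S_j+o(\Lambda_j).\tag{11}$$

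A first consequence of (11) is $X_j\le2S_j+o(\Lambda_j)$. By (10), $S_{j+1}\le3S_j$ for large $j$. Hence $\ln(1+X_j)=O(j+\ln\Lambda_j)$, which is $o(\Lambda_j)$ because $\Lambda_j$ grows at least geometrically. So (11) improves to $X_j\le S_j+o(\Lambda_j)$. For large $j$ we then have $S_{j+1}\le2S_j-\frac13\Lambda_j$, and therefore
$$\frac{S_{j+1}}{\Lambda_{j+1}}\le\frac{S_j}{\Lambda_j}-\frac16.$$
This is impossible, since $S_j\ge0$. ∎

### 4.3. The Two Rates

THEOREM 10. *Assume (A1)–(A3), and let $i\in\{1,2\}$. For almost every starting interval, Algorithm $i$ satisfies*
$$\lim_{k\to\infty}L_k^{1/k}=\rho_i,\qquad\lim_{k\to\infty}(g(y_k)-\lambda_\star)^{1/k}=\rho_i^2,$$
*where $\rho_i$ does not depend on the instance. With $q$ the density of Lemma 6 for Algorithm 1,*
$$\rho_1=\frac12\exp\Big(-\int_{\pi/4}^{\pi/2}\ln(2\sin^2\phi)\,q(\phi)\,d\phi\Big),\qquad\frac13<\rho_1<\frac12.$$
*With Catalan's constant $G=\sum_{n\ge0}(-1)^n(2n+1)^{-2}$,*
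$$\rho_2=\exp(-4G/\pi)=0.3115\ldots$$

*Proof.* Apply Lemmas 8 and 9 with $\omega=|\ln s|^{-2}$ to a countable dense set of positive continuous functions $f$. For almost every run, each weak limit point $\mu$ of the empirical distributions of $\phi_0,\dots,\phi_{n-1}$ then satisfies
$$\int\ln\frac f{Qf}\,d\mu\le0\quad\text{for all continuous }f>0.\tag{12}$$
Insert $f=q+t\chi$ with $\chi$ continuous. The left side vanishes at $t=0$, so it has a maximum there. Differentiating gives $\int(\chi/q)\,d\mu=\int(Q\chi/q)\,d\mu$. Iterating, averaging and using Lemma 6, we obtain $\int(\chi/q)\,d\mu=\int\chi\,d\phi$. Hence $\mu=q\,d\phi$.

By Lemma 3 it follows that
$$\frac1k\ln L_k\to\int_0^{\pi/2}\ln\theta(w(\phi))\,q(\phi)\,d\phi=:\ln\rho_i.$$
For the objective values, apply Lemmas 8 and 9 with $f=q$ and $\omega=(\cos\phi)^{-1/2}|\ln s|^{-2}$. This gives $\ln\cos\phi_k=o(k)$ almost everywhere. Since $\frac14s\cos^2\phi\le v\le s$, the second limit follows.

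For Algorithm 2 we have $q=2/\pi$. The Fourier series $\ln(2+2\cos t)=2\sum_{n\ge1}(-1)^{n+1}n^{-1}\cos nt$ yields
$$-\ln\rho_2=\frac2\pi\int_0^{\pi/2}\ln(2+2\cos t)\,dt=\frac{4G}\pi.$$

For Algorithm 1 we have $\theta=1/(2\zeta)$ with $\zeta=\max\{1,2\sin^2\phi\}$. This gives the stated formula, and $\rho_1<\frac12$ because $q>0$.

It remains to prove $\rho_1>\frac13$. Write $a=\sin\phi$, $b=\cos\phi$ and $f_0=b+2a$. By (12) with $f=\zeta f_0$,
$$\int q\ln\zeta\,d\phi\le\int q\ln\frac{Q(\zeta f_0)}{f_0}\,d\phi.$$
So it suffices to show $Q(\zeta f_0)<\frac32f_0$. Substitution gives
$$\sqrt2\,Q(\zeta f_0)=a+(1+a)^{3/2}+b\,\kappa(a),\qquad\kappa(a)=\frac{2a}{\sqrt{1+a^2}}+\frac{\sqrt{1+a}}2.$$
By convexity $a+(1+a)^{3/2}\le1+2\sqrt2\,a$ on $[0,1]$. We therefore only need
$$1-\sqrt2\,a<b\,\big(3/\sqrt2-\kappa(a)\big).$$
For $a>1/\sqrt2$ this holds because $\kappa(a)\le\kappa(1)=3/\sqrt2$. For $a\le1/\sqrt2$ we have $b\ge1/\sqrt2$ and $\kappa(a)\le\frac12+\frac94a$. The right side is then at least $\frac32-(\frac12+\frac94a)/\sqrt2$. This affine function exceeds $1-\sqrt2\,a$ at $a=0$ and at $a=1/\sqrt2$, and hence in between. ∎

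## 5. The Role of the Lipschitz Condition

One might expect any Hölder condition on $N''$ to suffice, since the errors in Lemma 3 would still decay exponentially. This is not so. We construct runs that return to ever closer ties, a mechanism similar to the one behind the wandering domains of Colli and Vargas [3].

THEOREM 11. *Let $0<\alpha<1$. There is an instance with $D\equiv1$ that satisfies (A1) and (A2), has $1\le N''\le3$ and $N''$ Hölder continuous with exponent $\alpha$, and on which Algorithm 2 has rate $1/4$ for a nonempty open set of starting intervals.*

*Proof.* Choose $p\in(1+\alpha,2)$ and $r>1/(2-p)$. For $j\ge j_0$, with $j_0$ large, put $n_j=\lceil p^j\rceil$ and $\gamma_j=4^{-rn_j}$. Choose $\varepsilon_j\in[0,1]$ such that
$$\varepsilon_j=2\tan^2\beta_j,\qquad\beta_j=2^{-n_j}\operatorname{arccot}\sqrt{(1+\varepsilon_{j+1})(1+\gamma_{j+1})}.\tag{13}$$
Such a sequence is obtained by solving (13) backwards from larger and larger indices and passing to a diagonal subsequence. We have $\varepsilon_j\asymp4^{-n_j}$. Since $2r-1>rp$,
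$$\gamma_j^2/\varepsilon_j=o(\gamma_{j+1}).\tag{14}$$

Let $Y_{j_0}=1$ and $Y_{j+1}=-\varepsilon_jY_j/2$. Take a smooth function $\chi$ that equals 1 on $[\frac12,2]$ and vanishes outside $[\frac13,3]$, and define
$$N(x)=x^2-x^2\sum_{j\ge j_0}\big(1-(1+\varepsilon_j)^{-2}\big)\chi(-x/Y_j).$$
The terms of the sum have disjoint supports. The $j$th correction has second derivative $O(\varepsilon_j)$ and third derivative $O(\varepsilon_j/|Y_j|)$. So its second derivative has $\alpha$-Hölder seminorm $O(\varepsilon_j|Y_j|^{-\alpha})$. Since $\log_4(1/|Y_j|)\sim p^j/(p-1)$ and $\alpha<p-1$, these seminorms are summable. Thus $N$ has the required regularity, and its minimizer is 0.

Say that a state is *in stage $j$* if
$$\tfrac34<y/Y_j<\tfrac43\quad\text{and}\quad x=-y(1+\varepsilon_j)(1+\gamma)\ \text{ with }0<\gamma<2\gamma_j.$$
Then $N(y)=y^2$, and $N(t)=t^2/(1+\varepsilon_j)^2$ for $t$ near $x$. Consequently
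$$K(x,N(y))=-y(1+\varepsilon_j)\frac{(1+\gamma)^2+1}{2(1+\gamma)},\qquad d=-y\big(\tfrac12\varepsilon_j+O(\gamma_j^2)\big).$$
The next state is $(y,d)$. By (14), $|d/y|=\tan^2\beta$ with $\beta=\beta_j(1+o(\gamma_{j+1}))$.

For the function $t^2$, a state $(X,d)$ with $|d/X|=\tan^2\vartheta$ and $0<\vartheta<\pi/4$ has its midpoint on the side of $X$, at distance
$$\frac{(|X|-|d|)^2}{4|X|}=|d|\cot^22\vartheta$$
from 0. Consider the points on the side of $y$ at distances $|d|\cot^2(2^i\beta)$, $0\le i\le n_j$. For $i<n_j$ these distances lie between $5|d|$ and $|y|$, because $\cot^2(\pi/8)>5$. There, and at $d$, the function $N$ coincides with $t^2$. For $i=n_j$, (13) gives
$$\cot^2(2^{n_j}\beta)=(1+\varepsilon_{j+1})\big(1+\gamma_{j+1}+o(\gamma_{j+1})\big).$$
So the next $n_j$ steps are of type 2 and visit these points in turn. They end in stage $j+1$, provided $d/Y_{j+1}$ stays in $(\frac34,\frac43)$.

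Now $d/Y_{j+1}=(y/Y_j)(1+o(\gamma_{j+1}))$, and the $\gamma_j$ are summable. Hence, for large $j_0$, every run starting in stage $j_0$ with $0.9<y<1.1$ passes through all stages. These starting states form a nonempty open set.

After $i+1$ steps from stage $j$, with $0\le i\le n_j$, the interval has length $\asymp4^{-i}|Y_j|$. Also $|Y_{j+1}|\asymp4^{-n_j}|Y_j|$. Thus $\ln L_k=-k\ln4+O(j)$ between stages $j$ and $j+1$. Since $j=O(\ln k)$, the rate is $1/4$. ∎

## 6. Comparison of the Methods

Table I collects the rates proved under (A1)–(A3).

*Table I.* Rates of decrease of the interval of uncertainty

| Method | Worst starting interval | Almost every starting interval |
|---|---|---|
| Plain bisection | $1/2$ | $1/2$ |
| Algorithm 1 | $1/2$ | $\rho_1\in(1/3,1/2)$ |
| Algorithm 2 | $1/3$ | $\exp(-4G/\pi)$ |

We know no closed form for $\rho_1$. A coarse numerical solution of $Qq=q$ suggests $\rho_1\approx0.39$, but only the bounds in the table are proved. They already show that a typical run of Algorithm 1 is asymptotically slower than the worst run of Algorithm 2. In the maintenance models both methods need one integral per step, so the update of the cut gives this gain at no extra cost in evaluations.

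To reach a given small interval length, Algorithm 2 almost surely needs a fraction of the steps of plain bisection that tends to $\pi\ln2/(4G)=0.594\ldots$. For the four test functions in [7, Table 1] that satisfy our conditions, the reported fractions are $12/20$, $12/20$, $19/27$ and $18/23$. Those runs are short and stop on a gap in function values, so they serve only as an illustration.
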